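\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{myTheo}{Theorem}
\newtheorem{myLem}{Lemma}
\newtheorem{myCor}{Corollary}
\newtheorem{myRem}{Remark}
\newtheorem{myAss}{Assumption}

\begin{document}

\title{Vehicle Platoons with Undirected Topologies: Short Proofs of the Robustness Bound and the Distributed H-infinity Synthesis Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the two main theorems of Zheng, Li, Li and Ren on homogeneous platoons of third-order linear vehicles, in which the followers communicate over an undirected graph and are all reachable from the leader. The first theorem bounds the disturbance gain of a stable platoon from below. The second states that a linear matrix inequality (LMI) for one vehicle is feasible at every attenuation level, and that each solution yields a distributed controller achieving that level. Neither proof here decomposes the platoon into modes. The lower bound is read off at zero frequency. For the synthesis theorem, the LMI is rewritten as an energy inequality for one vehicle. An explicit sum of three squares satisfies this inequality, and adding it over the followers gives stability and the gain bound together. The argument also provides feedback gains and a sufficient coupling strength in closed form.
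\end{abstract}

\begin{IEEEkeywords}
Vehicle platoon, disturbance attenuation, distributed $\mathcal{H}_\infty$ control, dissipativity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{V}{ehicles} in a platoon must keep their places behind a leader while each of them hears from only a few others. How strongly disturbances displace them depends on both the feedback gains and the communication graph. Zheng \emph{et al.} (2018) quantified this dependence for identical third-order vehicles on an undirected graph, using the least eigenvalue $\lambda_{\min}$ of the pinned Laplacian~\cite{zheng}. Their analysis theorem says that, at unit coupling strength, every stabilizing controller with position gain $k_p$ has disturbance gain at least $1/(\lambda_{\min}k_p)$. Their synthesis theorem achieves any prescribed attenuation level by means of a $5\times5$ LMI and a coupling strength proportional to $1/\lambda_{\min}$.

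The usual route to such results is diagonalization. Hao and Barooah (2011) computed the gain of a symmetric double-integrator platoon mode by mode~\cite{hao}. Li \emph{et al.} (2011) reduced distributed $\mathcal{H}_\infty$ control to a family of modal systems, and the LMI used in~\cite{zheng} comes from their work~\cite{li2011}. Zhang and Feng (2022) studied directed platoons by choosing weights that keep the coupling matrix diagonalizable~\cite{zhang}. The argument closest to ours is that of Li \emph{et al.} (2012) for agents with Lipschitz nonlinearities~\cite{li2012}. They use the same Lyapunov function as we do, and in the absence of disturbances they need only a quadratic bound on the Laplacian. Their $\mathcal{H}_\infty$ theorem, which concerns leaderless networks, returns to diagonalization and assumes that its LMI is feasible.

The tools used below are classical. Adding the storage functions of subsystems goes back to Willems~\cite{willems} and to Moylan and Hill~\cite{moylan}. It has been applied to coordination and synchronization~\cite{arcak,scardovi} and to platoon design~\cite{welikala}. Our storage function is of backstepping type~\cite{krstic}, and extending negativity from a hyperplane by subtracting a large square is Finsler's idea~\cite{finsler}. For first-order leader--follower networks, Pirani \emph{et al.} (2018) obtained the $\mathcal{H}_\infty$ norm from the gain at zero frequency and estimated it with test vectors~\cite{pirani}.

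We combine these ideas to prove the theorems of~\cite{zheng} under their original hypotheses, without invoking any lemma of that paper. The contributions are as follows.
\begin{enumerate}
\item The lower bound (Theorem~\ref{th:lower}) is obtained by setting $s=0$ in the transfer matrix. The diagonalization, the formula for the norm in terms of modes, and the modal frequency responses all drop out.
\item Both statements of the synthesis theorem (Theorem~\ref{th:syn}) are obtained from one scalar inequality. No decoupling lemma, bounded real lemma or Riccati theory is invoked, and the graph enters in a single line. Table~\ref{tab} compares the ingredients with those of the earlier proofs.
\item Feasibility is proved with one integer matrix $Q$ that serves for every vehicle lag and every attenuation level. This supplies a step omitted in~\cite{zheng} (Remark~\ref{re:gap}) and gives a controller that needs no LMI solver (Corollary~\ref{co:closed}).
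\end{enumerate}

Section~\ref{se:problem} sets up the model. Sections~\ref{se:analysis} and~\ref{se:synthesis} prove the two main theorems, along with the scaling laws and the topology theorem of~\cite{zheng}. Section~\ref{se:example} checks an example by hand, and Section~\ref{se:conclusion} concludes.

\emph{Notations}: The Euclidean norm is $|\cdot|$, and a signal has norm $\|W\|_2=(\int_0^\infty|W(t)|^2dt)^{1/2}$. The largest singular value is $\sigma_{\max}$. For symmetric matrices, $\succ0$ and $\prec0$ denote positive and negative definiteness.

\section{Problem Statement}\label{se:problem}

The model is that of~\cite{zheng}, with one leader at constant speed and $N$ identical followers at constant desired spacings.

\subsection{Vehicle Dynamics}

Let $x_i=[p_i,v_i,a_i]^T$ collect the errors of follower $i$ in position, velocity and acceleration. With control $u_i$, disturbance $w_i$ and lag $\tau>0$,
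\begin{equation}\label{eq:vehicle}
\dot x_i=Ax_i+b(u_i+w_i),\qquad p_i=C_1x_i,
\end{equation}
where
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-1/\tau\end{bmatrix},\quad
b=\begin{bmatrix}0\\0\\1/\tau\end{bmatrix},\quad C_1=[1,0,0].
\]
The vector $b$ is written $B_1=B_2$ in~\cite{zheng}.

\subsection{Communication Topology}

The followers are the vertices of an undirected graph with edge set $\mathcal{E}$ and Laplacian $\mathcal{L}$. A follower is \emph{pinned} if it receives the leader's state. Let $\mathcal{P}$ be the diagonal $0$--$1$ matrix marking these followers, and put $M=\mathcal{L}+\mathcal{P}$. Thus $M$ is the symmetric matrix with
\begin{equation}\label{eq:form}
\eta^TM\eta=\sum_{\{i,j\}\in\mathcal{E}}(\eta_i-\eta_j)^2+\sum_{i\text{ pinned}}\eta_i^2 ,
\end{equation}
and its least eigenvalue is
\begin{equation}\label{eq:rayleigh}
\lambda_{\min}=\min_{\eta\neq0}\eta^TM\eta/|\eta|^2 .
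\end{equation}
The spanning tree hypothesis of~\cite{zheng} is in force throughout.

\begin{myAss}\label{as}
Every follower is pinned or is joined by a path to a pinned follower.
\end{myAss}

If \eqref{eq:form} vanishes, then $\eta$ is constant along paths and zero at pinned vertices, so $\eta=0$. Hence $\lambda_{\min}>0$.

\subsection{Distributed Controller and Closed Loop}

Given gains $k=[k_p,k_v,k_a]^T$, put $z_i=k^Tx_i$. Stack the $x_i,p_i,z_i,u_i,w_i$ into vectors $X,Y,Z,U,W$, respectively. The controller with coupling strength $c$ is
\begin{equation}\label{eq:control}
U=-cMZ .
\end{equation}
Since $\tau\dddot Y+\ddot Y=U+W$ and $Z=k_pY+k_v\dot Y+k_a\ddot Y$, the transfer matrix $G$ from $W$ to $Y$ satisfies
\begin{equation}\label{eq:G}
G(s)\big[(\tau s^3+s^2)I+c(k_p+k_vs+k_as^2)M\big]=I .
\end{equation}

\section{Robustness Analysis}\label{se:analysis}

\subsection{The $\gamma$-gain}

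For an asymptotically stable closed loop started at $X(0)=0$, the robustness measure is
\begin{equation}\label{eq:gamma}
\gamma=\sup_{0<\|W\|_2<\infty}\frac{\|Y\|_2}{\|W\|_2}
=\sup_{\omega\in\mathbb{R}}\sigma_{\max}\big(G(j\omega)\big).
\end{equation}
The last expression is $\|G\|_{\mathcal{H}_\infty}$. The second equality holds for every stable finite-dimensional linear time-invariant system~\cite{zhou}. It is also part of the setup in~\cite{zheng}, and it is the only fact from $\mathcal{H}_\infty$ theory that we use.

\subsection{Lower Bound and Scaling Trend}

The case $c=1$ of the following statement gives \cite[Theorem~1]{zheng}.

\begin{myTheo}\label{th:lower}
Consider the platoon \eqref{eq:vehicle}, \eqref{eq:control} with an undirected topology satisfying Assumption~\ref{as}. If it is asymptotically stable, then $ck_p\ne0$ and
\[
\gamma\ge\frac{1}{|ck_p|\,\lambda_{\min}} .
\]
\end{myTheo}

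\begin{IEEEproof}
By stability, $G$ has no pole at $0$, so \eqref{eq:G} gives $ck_pG(0)M=I$. Apply this identity to a unit eigenvector $\eta$ of $M$ for $\lambda_{\min}$. Then $1=|ck_p|\lambda_{\min}|G(0)\eta|\le|ck_p|\lambda_{\min}\gamma$.
\end{IEEEproof}

The bound in~\cite{zheng} also comes from frequency zero. The saving consists in going there first. The scaling laws follow from two test vectors.

\begin{myCor}\label{co:scale}
Under the hypotheses of Theorem~\ref{th:lower}, if $\Omega$ followers are pinned, then $\gamma\ge N/(\Omega|ck_p|)$. For the bidirectional topology, namely the path $1,\dots,N$ with only follower $1$ pinned, $\gamma\ge N^2/(3|ck_p|)$.
\end{myCor}

\begin{IEEEproof}
Taking $\eta_i=1$ in \eqref{eq:form} and \eqref{eq:rayleigh} gives
\begin{equation}\label{eq:ones}
\lambda_{\min}\le\Omega/N .
\end{equation}
On the path, $\eta_i=i$ gives $\eta^TM\eta=N$ and $|\eta|^2\ge N^3/3$, so $\lambda_{\min}\le3/N^2$.
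\end{IEEEproof}

This recovers \cite[Corollaries~1 and~2]{zheng}, with the constant $\pi^2$ improved to $3$.

\section{Distributed $\mathcal{H}_\infty$ Controller Synthesis}\label{se:synthesis}

Fix a desired level $\gamma_d>0$. The design in~\cite{zheng,li2011} asks for $Q\succ0$ and $\alpha>0$ such that
\begin{equation}\label{eq:lmi}
\Phi=\begin{bmatrix}
AQ+QA^T-\alpha bb^T&b&QC_1^T\\
b^T&-\gamma_d^2&0\\
C_1Q&0&-1
\end{bmatrix}\prec0 .
\end{equation}

\subsection{Energy Inequality for One Vehicle}

For $Q\succ0$ and $x=[p,v,a]^T$, put
\[
S(x)=x^TQ^{-1}x,\qquad z=\tfrac12b^TQ^{-1}x ,
\]
and define a quadratic form in $(x,w)\in\mathbb{R}^4$ by
\begin{equation}\label{eq:F}
F(x,w)=2x^TQ^{-1}(Ax+bw)+p^2-\gamma_d^2w^2-4\alpha z^2 .
\end{equation}
Its first term is the derivative of the energy $S$ along the uncontrolled motion $\dot x=Ax+bw$.

\begin{myLem}\label{le}
The LMI \eqref{eq:lmi} holds if and only if $F$ is negative definite.
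\end{myLem}

\begin{IEEEproof}
The linear map $(x,w,y)\mapsto\xi=(Q^{-1}x,w,p+y)$ is a bijection of $\mathbb{R}^5$. Multiplying out and using $2p(p+y)-(p+y)^2=p^2-y^2$ gives $\xi^T\Phi\xi=F(x,w)-y^2$.
\end{IEEEproof}

\subsection{The Synthesis Theorem}

The next statement is \cite[Theorem~2]{zheng}.

\begin{myTheo}\label{th:syn}
Consider the platoon \eqref{eq:vehicle}, \eqref{eq:control} with an undirected topology satisfying Assumption~\ref{as}, and let $\gamma_d>0$.
\begin{enumerate}
\item The LMI \eqref{eq:lmi} has a solution $Q\succ0$, $\alpha>0$.
\item For every such solution, the gains $k^T=\frac12b^TQ^{-1}$ and any coupling strength $c\ge\alpha/\lambda_{\min}$ make the platoon asymptotically stable, with $\|G\|_{\mathcal{H}_\infty}<\gamma_d$.
\end{enumerate}
\end{myTheo}

\begin{IEEEproof}
1) Use the coordinates $p$, $q=p+v$ and $r=2q+a$, and define $Q\succ0$ by
\begin{equation}\label{eq:S}
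S(x)=p^2+q^2+r^2 .
\end{equation}
Only $r$ involves $a$, so $z=\frac1{4\tau}\,\partial S/\partial a=r/(2\tau)$. At points where $r=0$, we have $\dot p=q-p$ and $\dot q=v+a=-q-p$, and hence $\dot S=-2p^2-2q^2$. This determines the terms of $F$ that do not contain $r$, so
\begin{multline}\label{eq:ell}
F=-p^2-2q^2-\gamma_d^2w^2\\
+r(\ell_1p+\ell_2q+\ell_3w+\ell_4r)-\alpha r^2/\tau^2
\end{multline}
with constants $\ell_1,\dots,\ell_4$ independent of $\alpha$. Completing the squares in $p$, $q$ and $w$ shows that $F$ is negative definite exactly when
\begin{equation}\label{eq:large}
\frac{\alpha}{\tau^2}>\frac{\ell_1^2}{4}+\frac{\ell_2^2}{8}+\frac{\ell_3^2}{4\gamma_d^2}+\ell_4 .
\end{equation}
By Lemma~\ref{le}, every sufficiently large $\alpha$ gives a solution.

2) Let $(Q,\alpha)$ be any solution. By Lemma~\ref{le}, there is an $\varepsilon\in(0,\gamma_d^2)$ with $F(x,w)\le-\varepsilon(|x|^2+w^2)$ for all $x,w$. The choice of $k$ gives $2x_i^TQ^{-1}b=4z_i$. Therefore, by \eqref{eq:vehicle} and \eqref{eq:F},
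\[
\frac{d}{dt}S(x_i)+p_i^2-\gamma_d^2w_i^2=F(x_i,w_i)+4z_i(u_i+\alpha z_i).
\]
Add these identities over the followers. By \eqref{eq:control} and \eqref{eq:rayleigh},
\begin{equation}\label{eq:graph}
\sum_i z_i(u_i+\alpha z_i)=\alpha|Z|^2-cZ^TMZ\le0 ,
\end{equation}
so the positive definite quadratic form $V=\sum_iS(x_i)$ satisfies
\[
\dot V+\varepsilon|X|^2+|Y|^2\le(\gamma_d^2-\varepsilon)|W|^2 .
\]
For $W=0$ we get $\dot V\le-\varepsilon|X|^2$, so $V$ and $X$ decay exponentially. For $X(0)=0$, integrate over $[0,T]$, discard $V(T)\ge0$, and let $T\to\infty$. The result is $\|Y\|_2^2\le(\gamma_d^2-\varepsilon)\|W\|_2^2$, and \eqref{eq:gamma} gives $\|G\|_{\mathcal{H}_\infty}<\gamma_d$.
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Ingredients of the synthesis proofs. The theorem in~\cite{li2012} treats leaderless networks of nonlinear agents.}
\label{tab}
\setlength{\tabcolsep}{3pt}
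\begin{tabular}{llll}
\toprule
&\cite[Thm.~2]{zheng}&\cite[Thm.~2]{li2012}&This paper\\
\midrule
Graph matrix&diagonalized&diagonalized&bound \eqref{eq:graph}\\
Modal inequalities&used&used&none\\
Schur complement&cited&cited&scalar identity\\
Gain estimate&bounded real lemma&integration&integration\\
Feasible $Q$&not supplied&assumed&given by \eqref{eq:S}\\
\bottomrule
\end{tabular}
\end{table}

\begin{myRem}\label{re:gap}
For statement 1), the proof in~\cite{zheng} rewrites \eqref{eq:lmi} in the equivalent form
\begin{equation}\label{eq:riccati}
AQ+QA^T-(\alpha-\gamma_d^{-2})bb^T+QC_1^TC_1Q\prec0
\end{equation}
and increases $\alpha$, without specifying $Q$. A choice is needed. The $(1,1)$ entry of this matrix is $2Q_{12}+Q_{11}^2$, so $Q=I$, for example, fails for every $\alpha$. The step can be filled by general stabilizability theory, but \eqref{eq:S} fills it directly.
\end{myRem}

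\begin{myRem}
The graph is used only in \eqref{eq:graph}. Suppose that $M$ is replaced by a bounded, piecewise continuous matrix $M(t)$, symmetric or not, with $\eta^TM(t)\eta\ge\lambda|\eta|^2$ for all $t,\eta$ and a fixed $\lambda>0$. For $c\ge\alpha/\lambda$, the same proof gives exponential stability and an induced gain from $W$ to $Y$ below $\gamma_d$.
\end{myRem}

The proof did not need the values of the $\ell_j$. Computing them gives an explicit design.

\begin{myCor}\label{co:closed}
In the setting of Theorem~\ref{th:syn}, put
\[
\alpha_0=\gamma_d^{-2}+2-4\tau+\tfrac{17}{2}\tau^2,\quad
Q=\begin{bmatrix}1&-1&0\\-1&2&-2\\0&-2&5\end{bmatrix}.
\]
Then $(Q,\alpha)$ solves \eqref{eq:lmi} if and only if $\alpha>\alpha_0$. In particular, $k=\frac1{2\tau}[2,2,1]^T$ and any $c>\alpha_0/\lambda_{\min}$ give an asymptotically stable platoon with $\gamma<\gamma_d$.
\end{myCor}

\begin{IEEEproof}
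The matrix of \eqref{eq:S} has rows $[6,5,2]$, $[5,5,2]$ and $[2,2,1]$, and $Q$ is its inverse. Along $\dot x=Ax+bw$,
\[
\dot p=q-p,\quad \dot q=r-q-p,\quad \dot r=2\dot q+(w-r+2q)/\tau .
\]
Inserting these into $\dot S=2(p\dot p+q\dot q+r\dot r)$ gives \eqref{eq:ell} with
\[
\ell_1=-4,\quad \ell_2=4/\tau-2,\quad \ell_3=2/\tau,\quad \ell_4=4-2/\tau .
\]
Condition \eqref{eq:large} becomes $\alpha>\alpha_0$, and $\alpha_0>0$ for every $\tau$. Now apply Theorem~\ref{th:syn} with $\alpha=c\lambda_{\min}$, noting that $k^Tx=r/(2\tau)$.
\end{IEEEproof}

\subsection{Choice of Topology}

Both main theorems favor a large $\lambda_{\min}$. The remaining theorem of~\cite{zheng} identifies its largest value, and it follows from what we already have.

\begin{myTheo}
For an undirected topology satisfying Assumption~\ref{as}, $0<\lambda_{\min}\le1$, with $\lambda_{\min}=1$ if and only if all followers are pinned.
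\end{myTheo}

\begin{IEEEproof}
Positivity was shown in Section~\ref{se:problem}. The bound \eqref{eq:ones}, which involves only the graph, gives $\lambda_{\min}\le1$, strictly unless $\Omega=N$. If $\Omega=N$, then \eqref{eq:form} gives $\eta^TM\eta\ge|\eta|^2$, so $\lambda_{\min}=1$.
\end{IEEEproof}

\section{Numerical Example}\label{se:example}

Take $\tau=0.5$ and $\gamma_d=1$, the values used in~\cite{zheng}. Corollary~\ref{co:closed} gives $k=[2,2,1]^T$ and $\alpha_0=25/8$. As an independent check, the negative of the matrix in \eqref{eq:riccati} is
\[
\begin{bmatrix}1&-1&2\\-1&3&-9\\2&-9&16+4\alpha\end{bmatrix}.
\]
Its leading principal minors are $1$, $2$ and $8\alpha-25$, which confirms the threshold. Thus any $c>3.125/\lambda_{\min}$ achieves $\gamma<1$. For comparison, the numerical solution reported in~\cite{zheng} has $k=[2.122,3.425,2.501]^T$ and $\alpha=1.968$. Our $Q$ was chosen to make the proof short, and no optimality is claimed for it.

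\section{Conclusion}\label{se:conclusion}

For homogeneous third-order platoons on undirected graphs reachable from the leader, the theorems of~\cite{zheng} need no modal decomposition. The lower bound comes from the static response. The synthesis theorem comes from the energy \eqref{eq:S} of one vehicle and the sign of the coupling term \eqref{eq:graph}. A natural next question is how far the coupling strength in Corollary~\ref{co:closed} can be lowered by weighting the three squares in \eqref{eq:S}.

\begin{thebibliography}{99}

\bibitem{zheng}
Y.~Zheng, S.~E. Li, K.~Li, and W.~Ren, ``Platooning of connected vehicles with undirected topologies: Robustness analysis and distributed H-infinity controller synthesis,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~19, no.~5, pp.~1353--1364, 2018; arXiv:1611.01412.

\bibitem{hao}
H.~Hao and P.~Barooah, ``Decentralized control of large vehicular formations: Stability margin and sensitivity to external disturbances,'' arXiv:1108.1409, 2011.

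\bibitem{li2011}
Z.~Li, Z.~Duan, and G.~Chen, ``On $H_\infty$ and $H_2$ performance regions of multi-agent systems,'' \emph{Automatica}, vol.~47, no.~4, pp.~797--803, 2011.

\bibitem{zhang}
J.~Zhang and T.~Feng, ``Platooning of connected vehicles with directed graph: $H_\infty$ robustness analysis and synthesis,'' arXiv:2201.01084, 2022.

\bibitem{li2012}
Z.~Li, X.~Liu, M.~Fu, and L.~Xie, ``Global $H_\infty$ consensus of multi-agent systems with Lipschitz nonlinear dynamics,'' arXiv:1202.5447, 2012.

\bibitem{willems}
J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\bibitem{moylan}
P.~J. Moylan and D.~J. Hill, ``Stability criteria for large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol.~23, no.~2, pp.~143--149, 1978.

\bibitem{arcak}
M.~Arcak, ``Passivity as a design tool for group coordination,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~8, pp.~1380--1390, 2007.

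\bibitem{scardovi}
L.~Scardovi, M.~Arcak, and E.~D. Sontag, ``Synchronization of interconnected systems with applications to biochemical networks: An input-output approach,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~6, pp.~1367--1379, 2010.

\bibitem{welikala}
S.~Welikala, Z.~Song, P.~J. Antsaklis, and H.~Lin, ``Dissipativity-based decentralized co-design of distributed controllers and communication topologies for vehicular platoons,'' arXiv:2312.06472, 2023.

\bibitem{krstic}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{finsler}
P.~Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen,'' \emph{Comment. Math. Helv.}, vol.~9, pp.~188--192, 1937.

\bibitem{pirani}
M.~Pirani, H.~Sandberg, and K.~H. Johansson, ``A graph-theoretic approach to the $\mathcal{H}_\infty$ performance of dynamical systems on directed and undirected networks,'' arXiv:1804.10483, 2018.

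\bibitem{zhou}
K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}

\end{document}
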